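# Echo Gadgets for Neural Networks: Verification Is NP-Hard at Width Two Beyond Staircase Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a neural network of constant width with one real input, how hard is it to decide whether it vanishes somewhere on $[0,1]$? Bournez, Cohen, Cohen and Wurm proved NP-completeness at width 4 for ReLU. A later paper proved hardness at width 6 for the other usual activations.

We show that *width 2 suffices* for every activation that is $C^3$, non-affine and efficiently computable on some interval, and for every non-affine rational piecewise-affine activation other than a staircase. A staircase is a monotone function whose flat and sloped pieces alternate. The result covers leaky ReLU, the absolute value, tanh, the sigmoid, softplus, ELU, GELU and SiLU. It holds with a constant output gap, and for this gap problem width 2 is optimal for all the activations just named, unless P = NP. For every staircase, ReLU included, we obtain NP-completeness at width 3, which is optimal for ReLU. In the piecewise-affine case the reductions have linear depth, which is optimal under the Exponential Time Hypothesis.

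The main tool is an *echo gadget*. It runs an invertible computation on two registers, perturbs the result, and runs the computation backwards. This adds an exponentially oscillating function of one register to the other without using a third.

**Keywords:** Neural network verification, Deep narrow networks, Activation functions, Complexity theory

## 1 Introduction

The basic question of neural network verification is whether some admissible input produces a prescribed output. For ReLU networks of unrestricted width it is NP-complete [10, 15]. We consider networks with a single input $x\in[0,1]$ and arbitrary depth. We ask how many neurons per layer make the question hard, and how this number depends on the activation.

**Hardness at constant width.** Bournez, Cohen, Cohen and Wurm [3] proved NP-completeness for ReLU at width 4 and gave a polynomial algorithm at width 1. They left widths 2 and 3 open and conjectured that width 2 is hard. Bournez, Cohen and Wurm [4] then treated other activations. They proved that a gap version of verification is NP-hard at width 6, for a class containing leaky ReLU, tanh, the sigmoid, softplus, ELU, GELU and SiLU. These are the smallest widths we know of in the literature. Bounded-time reachability for planar piecewise-affine maps is also NP-hard [1], but a planar map need not be computable with two neurons per layer.

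On the side of expressiveness, width 2 is enough to approximate continuous functions of one variable [6], and narrow leaky-ReLU networks approximate flows and diffeomorphisms [7, 12]. A hardness proof needs more: exponentially many oscillations, controlled at every input, within polynomial size.

**The difficulty at width two.** The reductions of [3, 4] use separate registers for encoded data, for an error signal and for scratch work. At width 2, a network that holds the input and one accumulated value has no neuron left to compute with. Moreover, if the activation is strictly monotone, every layer with an invertible weight matrix is injective. Such a layer cannot fold two inputs onto one state, as digit extraction does.

**Main contribution.** We prove that *verification on $[0,1]$ is NP-hard at width 2 for every curved activation, and NP-complete at width 2 for every non-affine piecewise-affine activation that is not a staircase* (Theorem 5.6; the classes are defined in Section 2.2). For staircases the same construction gives NP-completeness at width 3, with only one neuron per layer used non-linearly. The case of ReLU contains the main theorem of [3].

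Together with the algorithms of Section 5.5, this gives the exact threshold for the gap problem for the following activations, assuming P ≠ NP.

| Activation | Width stated in [3, 4] | Least NP-hard width |
|---|---|---|
| tanh, sigmoid, softplus, ELU, GELU, SiLU | 6 | **2** |
| leaky ReLU, absolute value | 6 | **2** |
| hard tanh, ReLU6 | 6 | **3** |
| ReLU | 4 | **3** |

Thus the width-2 conjecture of [3], read on $[0,1]$, fails for ReLU unless P = NP, but becomes true as soon as ReLU is given an arbitrarily small leak.

**Technical highlights.** A chain of scalar maps can oscillate exponentially often [16], but it destroys its input. We replace each map by an invertible planar map of Hénon type. We run the chain, perturb the final state very slightly, and undo the chain. The input comes back almost unchanged, and the perturbation arrives in the second register multiplied by the *derivative* of the chain. Such derivatives can therefore be summed. Two chains of absolute values encode Partition, and polynomially many Chebyshev chains encode Max-Cut.

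Computing and then uncomputing goes back to Bennett [2]. That a perturbed time reversal carries out backpropagation is the principle of Hamiltonian echo backpropagation [13], from which we take the name. What we add is a quantitative two-register version, valid also across corners, and its use in reductions. Encoding NP-hard problems in sparse trigonometric polynomials goes back to Plaisted [14].

**Organisation.** Section 2 defines the problems, the activations and a language of two-register programs. Section 3 compiles programs into networks. Section 4 treats non-monotone activations, where a direct reduction exists. Section 5 develops the echo gadget, proves the main theorem and gives the matching algorithms.

## 2 Definitions

### 2.1 Networks and verification problems

Fix a continuous function $\sigma\colon\mathbb R\to\mathbb R$. A *$\sigma$-network* of width $w$ and depth $L$ is a map
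$$\mathcal N=A_L\circ\sigma\circ A_{L-1}\circ\cdots\circ\sigma\circ A_0\colon\mathbb R\to\mathbb R,$$
where $\sigma$ acts coordinatewise on $\mathbb R^w$. The $A_i$ are affine maps with rational coefficients written in binary, as in [3].

**Definition 2.1.** Both problems take a $\sigma$-network $\mathcal N$ of width $w$ as input.

- $\mathrm{Ver}_\sigma(w)$: is there $x\in[0,1]$ with $\mathcal N(x)=0$?
- $\mathrm{Gap}_\sigma(w)$: under the promise $\mathcal N(0)\ge1$, distinguish $\min_{[0,1]}\mathcal N\le-1$ (yes) from $\min_{[0,1]}\mathcal N\ge1$ (no).

By the intermediate value theorem, a reduction to $\mathrm{Gap}_\sigma(w)$ is also a reduction to $\mathrm{Ver}_\sigma(w)$.

We reduce from two NP-complete problems [9]. **Partition** asks, for positive integers $p_1,\dots,p_n$, whether $t\cdot p=0$ for some $t\in\{\pm1\}^n$. We write $P=\sum_k p_k$. **Max-Cut** asks whether a simple graph has a cut with at least $k\ge1$ edges.

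### 2.2 Classes of activations

*Piecewise affine* always means continuous, with finitely many pieces and with rational breakpoints and coefficients. Pieces are maximal. A piece is *flat* if its slope is zero, and *sloped* otherwise. If $\sigma$ has slopes $s_-\ne s_+$ to the left and right of a breakpoint, its *corner* there is the function $\kappa$ with $\kappa(t)=s_-t$ for $t\le0$ and $\kappa(t)=s_+t$ for $t\ge0$.

**Definition 2.2.** A *staircase* is a monotone, non-affine, piecewise-affine function in which one of any two consecutive pieces is flat. A *clamp* is a staircase with exactly one sloped piece.

ReLU, ReLU6 and hard tanh are clamps. Leaky ReLU and the absolute value are not staircases.

**Definition 2.3.** The activation $\sigma$ is *curved* if there is a rational $c$ such that $\sigma$ is $C^3$ near $c$, $\sigma'(c)\sigma''(c)\ne0$, and the numbers $\sigma(c),\sigma'(c),\sigma''(c)$ can be computed within $2^{-k}$ in time polynomial in $k$.

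Any activation that is $C^3$, non-affine and polynomial-time computable on some open interval is curved. Indeed, $\sigma''\neq0$ on a subinterval, $\sigma'$ has at most one zero there, and finite differences give the derivatives. This applies to the first row of the table, and also to $\sin t$, $t^2$ and $\mathrm{ReLU}(t)^2$.

### 2.3 Two-register programs

A *program* is a finite sequence of instructions acting on $(x,y)\in\mathbb R^2$. An instruction is a rational affine map of the plane, a *gate* $G_u$, or a *shear* $S_f$, where
$$G_u(x,y)=(u(x),y),\qquad S_f(x,y)=(x,y+f(x)).$$
The *length* of a program is its number of gates and shears. On input $x\in[0,1]$ it starts from $(x,0)$, and its *output* is the final value of the second register. Yes- and no-instances of the gap problem are defined for programs as for networks.

In an *abs-program* the only non-affine instruction is $S_f$ with $f(t)=|t|$. In a *square-program* it is $S_f$ with $f(t)=t^2$. For $\alpha,\lambda\ne0$, the shear by $\lambda f(\alpha t+\beta)$ is conjugate to $S_f$ under $(x,y)\mapsto(\alpha x+\beta,\,y/\lambda)$, so it has length 1.

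Norms are maximum norms throughout.

## 3 Auxiliary results

Both compilation lemmas use a neuron on a very short interval of its domain, where it acts like the identity, a corner or a parabola. This rescaling device is familiar from the register model of Kidger and Lyons [11].

**Lemma 3.1 (Piecewise-affine compilation).** *Let $\sigma$ be piecewise affine and not affine. In each case below, a program of length $\ell\ge1$ can be converted in polynomial time into a $\sigma$-network with the same output on $[0,1]$.*

1. *A program whose non-affine instructions are gates $G_\sigma$ and $G_\kappa$, for corners $\kappa$ of $\sigma$, gives width 2 and depth $\ell$.*
2. *An abs-program gives width 3 and depth $\ell$. Two neurons of each layer stay in one piece of $\sigma$ for all inputs in $[0,1]$.*
3. *If some corner of $\sigma$ has $s_-s_+>0$, an abs-program gives width 2 and depth $2\ell$.*

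*Proof.* Every instruction has at most linear growth, so we can compute a bound $R$ of polynomial bit-size on all register values. Fix a rational $c$ interior to a piece of slope $s\neq0$. Let $b$ be a breakpoint, with corner $\kappa$. Choose a rational $\rho>0$ with $\rho R$ below a suitable constant depending on $\sigma$. For $|t|\le R$ we have
$$t=\frac{\sigma(c+\rho t)-\sigma(c)}{s\rho},\qquad \kappa(t)=\frac{\sigma(b+\rho t)-\sigma(b)}{\rho}.$$
So one neuron, placed between two affine maps, can copy a register or apply $\kappa$ or $\sigma$ to it. Merging consecutive affine maps proves (1).

Write $\kappa(t)=\alpha t+\beta|t|$, where $\beta=(s_+-s_-)/2\ne0$. Then $(x,y+|x|)$ is an affine function of $x$, $y$ and $\kappa(x)$. This proves (2).

For (3), replace $\kappa$ by $-\kappa$ if necessary so that $s_\pm>0$, and execute
$$y\gets y-\frac{\alpha}{\beta}x,\qquad x\gets\kappa(x),\qquad y\gets y+\frac x\beta,\qquad x\gets-\frac{\kappa(-x)}{s_-s_+}.$$
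The first three steps add the absolute value of the original $x$ to $y$. The last restores $x$, because $\kappa(-\kappa(t))=-s_-s_+t$. Now apply (1). ∎

**Lemma 3.2 (Curved compilation).** *Let $\sigma$ be curved. Suppose we are given a square-program, an integer $R_0$ bounding the absolute values of its registers on all inputs in $[0,1]$, and a rational $\delta\in(0,1]$, all in binary. In polynomial time we can construct a $\sigma$-network of width 2 whose output is within $\delta$ of that of the program on $[0,1]$.*

*Proof.* Put $R=R_0+1$, $s=\sigma'(c)$ and $\gamma=\sigma''(c)/(2s)\neq0$. Implied constants depend only on $\sigma$. For small $|\rho t|$, Taylor's formula gives
$$\varphi_\rho(t):=\frac{\sigma(c+\rho t)-\sigma(c)}{s\rho}=t+\gamma\rho t^2+O(\rho^2|t|^3).$$
Consider the two-neuron layer
$$X=\varphi_\rho(x),\qquad Y=\varphi_{\rho^3}\Big(y-\frac{x}{\gamma\rho}\Big),\qquad (x,y)\mapsto\Big(X,\;Y+\frac{X}{\gamma\rho}\Big).$$
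Let $|x|,|y|\le R$, with $\rho R$ sufficiently small. The argument of $\varphi_{\rho^3}$ is $O(R/\rho)$, so $Y$ differs from it by $O(\rho R^2)$. Hence
$$X=x+O(\rho R^2),\qquad Y+\frac X{\gamma\rho}=y+\frac{X-x}{\gamma\rho}+O(\rho R^2)=y+x^2+O(\rho R^3).$$
Replace the constants $\sigma(c)$, $1/s$ and $1/\gamma$ by rationals within $\rho^4$ of them. This changes $X$ by $O(\rho^3R)$, and changes $Y$ and $X/(\gamma\rho)$ by $O(\rho R)$. We obtain a rational layer within $C\rho R^3$ of the shear on $[-R,R]^2$. We take the constant $C$ large enough that this holds whenever $\rho R\le1/C$.

Substitute this layer for every shear. Let the program have $q$ instructions, each $\Lambda$-Lipschitz on $[-R,R]^2$, where $\Lambda\ge2$ has polynomial bit-size. Set $\rho=\delta/(CR^3\Lambda^q)$. By induction, the error after $j$ instructions is at most $C\rho R^3(1+\Lambda+\dots+\Lambda^{j-1})\le\delta$. In particular the simulated state stays in $[-R,R]^2$, so the induction continues. Finally, $\rho$ has polynomial bit-size, so the rounded constants are computable in polynomial time. ∎

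## 4 Results for non-monotone activations

A non-monotone activation can fold one register while the other accumulates a sum. This allows a direct reduction.

**Theorem 4.1.** *If $\sigma$ is piecewise affine and not monotone, then Partition on $n$ numbers reduces in polynomial time to $\mathrm{Gap}_\sigma(2)$, with networks of depth $O(n)$.*

We first extract a fold from $\sigma$.

**Lemma 4.2 (Valley).** *There is a piecewise-affine function $v$, non-increasing on $(-\infty,0]$ and non-decreasing on $[0,\infty)$, with $v(0)=0$ and $v(\pm1)\ge1$, such that $G_v$ is a program of length at most 3 of the kind in Lemma 3.1(1).*

*Proof.* The function $\sigma$ has two pieces with slopes of opposite signs that are either adjacent or separated by a single flat piece. If they are adjacent, take a suitable multiple of the corner between them.

Otherwise, choose rationals $l<c<r$ interior to the three pieces in order. The corner at an end of the flat piece is a non-zero multiple of $\mathrm{ReLU}(t)$ or $\mathrm{ReLU}(-t)$. Two such gates therefore compute the projection $\pi$ onto $[l,r]$. Take a suitable multiple of $\sigma(\pi(c+(r-l)t))-\sigma(c)$. ∎

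*Proof of Theorem 4.1.* Choose a rational $\mu\in(0,1)$ that is not the value of $v$ at a breakpoint. It has exactly two preimages, each interior to a sloped piece. Let $\alpha$ be an affine map sending $\pm1$ to these preimages, and put $u=v\circ\alpha-\mu$.

Since $v$ is monotone on each half-line, there are rational constants $r_0,C>0$ with the following property. For $|s|\le r_0$, the equation $u(x)=s$ has exactly two solutions, one within $C|s|$ of each of $\pm1$.

Let $\Lambda\ge1$ be a rational Lipschitz constant of $v$. Put $\lambda=\max(2/r_0,\,12\Lambda CP)$ and $\theta=1/(6\Lambda P)$. Then:

$(*)$ For $|x'|\le2$, the equation $\lambda u(x)=x'$ has exactly two solutions, one within $\theta$ of each of $\pm1$.

The program sets $x_1=4x-2$ and $y_1=0$, and computes
$$y_{k+1}=y_k+p_kx_k,\qquad x_{k+1}=\lambda u(x_k)\qquad(1\le k\le n).$$
Its output is $3v(x_{n+1})+3v(2y_{n+1})-2$. It has length $O(n)$, and Lemma 3.1(1) compiles it at width 2.

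*Completeness.* Suppose $t\cdot p=0$. Set $x_{n+1}=0$ and use $(*)$ backwards to choose each $x_k$ within $\theta$ of $t_k$. The resulting $x_1$ comes from an input in $[0,1]$. Since $|y_{n+1}|\le\theta P$, the output is at most $6\Lambda\theta P-2=-1$.

*Soundness.* Suppose the output at $x$ is less than 1. Then $|x_{n+1}|<1$ and $|y_{n+1}|<1/2$. Applying $(*)$ backwards, each $x_k$ is within $\theta$ of a sign $t_k$. The integer $t\cdot p$ has absolute value less than $1/2+\theta P<1$, so it is zero. Also $x_1\ne-2$, so $x\ne0$. Hence the output at $0$ is always at least 1. ∎

## 5 The echo gadget: accumulating without a scratch register

We now work with shears, which are invertible. The aim is to add a highly oscillating function of $x$ to $y$ while preserving $x$.

### 5.1 Construction and analysis

Given functions $h_1,\dots,h_n,g\colon\mathbb R\to\mathbb R$ and $\varepsilon>0$, define
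$$H_k(u,v)=\big(h_k(u)+\varepsilon v,\;u\big),\qquad\text{so that}\qquad H_k^{-1}(u,v)=\Big(v,\;\frac{u-h_k(v)}{\varepsilon}\Big).$$
The *echo gadget* is
$$E=H_1^{-1}\circ\cdots\circ H_n^{-1}\circ S_{(-\varepsilon)^ng}\circ H_n\circ\cdots\circ H_1 .$$
The map $H_k$ scales the second register by $\varepsilon$, applies $S_{h_k}$ and swaps the registers. So $E$ is a program made of invertible affine maps and of shears by multiples of the $h_k$ and of $g$.

For example, with $n=1$ and $g=1$,
$$E(x,y)=\Big(x-\varepsilon,\;y+\frac{h_1(x)-h_1(x-\varepsilon)}{\varepsilon}\Big).$$
In general $E$ adds approximately $g(F(x))F'(x)$ to $y$, where $F=h_n\circ\cdots\circ h_1$. The factor $g$ lets us switch the gadget off near points where $F$ is not differentiable.

**Lemma 5.1 (Echo).** *Let $(x,y)\in\mathbb R^2$. Put $z_0=x$, $z_k=h_k(z_{k-1})$ and $I_k=[z_k-1,z_k+1]$. Suppose that, for some $K\ge2$:*

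- *(a) $|y|\le K$, and $|z_k|\le K$ for $0\le k\le n$;*
- *(b) each $h_k$ is $K$-Lipschitz on $I_{k-1}$, and $g$ is $K$-Lipschitz with $|g|\le K$ on $I_n$;*
- *(c) either $g(z_n)=0$, or each $h_k$ has a $K$-Lipschitz derivative on $I_{k-1}$.*

*Put $D=0$ if $g(z_n)=0$, and $D=g(z_n)\prod_{k=1}^nh_k'(z_{k-1})$ otherwise. If $\delta\le1$ and $0<\varepsilon\le\delta(2K)^{-3n-3}$, then*
$$\|E(x,y)-(x,y+D)\|\le\delta .$$
*Moreover, the states between the $2n+1$ factors of $E$ have norm at most $K+1$.*

*Proof.* Put $Q=2K$ and $\eta=\varepsilon Q^{n+1}\le\delta$.

*Forward pass.* The state after $H_k$ is $(u_k,u_{k-1})$, where $u_{-1}=y$, $u_0=x$ and
$$u_k=h_k(u_{k-1})+\varepsilon u_{k-2}.\tag{1}$$
We have $|u_k-z_k|\le\varepsilon Q^{k+1}\le\eta$ for $0\le k\le n$. This is clear for $k=0$. For $k\ge1$, induction with (a) and (b) gives
$$|u_k-z_k|\le K\varepsilon Q^k+\varepsilon(K+1)\le\varepsilon Q^{k+1}.$$

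*Backward pass.* The states are $(v_k,v_{k-1})$ for $k=n,\dots,0$. Here $v_n=u_n$, $v_{n-1}=u_{n-1}+(-\varepsilon)^ng(u_n)$, and the $v_k$ also satisfy (1). Define $e_k$ by
$$v_k-u_k=(-\varepsilon)^{k+1}e_k\qquad(-1\le k\le n).$$
Then $e_n=0$, $e_{n-1}=g(u_n)$, and
$$E(x,y)=(x-\varepsilon e_0,\;y+e_{-1}).$$

Let $q_k$ be the slope of the chord of $h_k$ between $u_{k-1}$ and $v_{k-1}$. If these points coincide, take $q_k=0$ when $g(z_n)=0$, and $q_k=h_k'(z_{k-1})$ otherwise. Subtracting the two instances of (1) and dividing by $(-\varepsilon)^k$ gives
$$e_{k-2}=q_ke_{k-1}+\varepsilon e_k\qquad(1\le k\le n).\tag{2}$$

We claim that $|e_k|\le Q^{n-k}$. This holds for $k=n$ and $k=n-1$. Suppose it holds for $k$ and $k-1$, with $k\ge1$. Then $|v_{k-1}-u_{k-1}|\le\varepsilon Q^n$, so both $u_{k-1}$ and $v_{k-1}$ lie within $2\varepsilon Q^n\le\eta$ of $z_{k-1}$. Hence $|q_k|\le K$, and (2) gives
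$$|e_{k-2}|\le KQ^{n-k+1}+Q^{n-k}\le Q^{n-k+2}.$$
This proves the claim. It also proves the bound on the states, and that $|\varepsilon e_0|\le\delta$.

*Comparison with the chain rule.* Put $\bar q_k=q_k$ if $g(z_n)=0$, and $\bar q_k=h_k'(z_{k-1})$ otherwise. In both cases $|\bar q_k|\le K$ and $|q_k-\bar q_k|\le K\eta$; in the second case this uses (c) and the mean value theorem.

Define $\bar e_{n-1}=g(z_n)$ and $\bar e_{k-2}=\bar q_k\bar e_{k-1}$, so that $\bar e_{-1}=D$. The errors $\Delta_k=|e_k-\bar e_k|$ satisfy $\Delta_{n-1}\le K\eta$ and, by (2),
$$\Delta_{k-2}\le K\Delta_{k-1}+K\eta|e_{k-1}|+\varepsilon|e_k|\le K\Delta_{k-1}+\eta Q^{n+1}.$$
Therefore $\Delta_{-1}\le\eta Q^{n+1}(1+K+\dots+K^n)\le\varepsilon Q^{3n+3}\le\delta$. ∎

We always take $\varepsilon=\delta(2K)^{-3n-3}$. Its bit-size is polynomial in $n$ and in the bit-sizes of $K$ and $\delta$.

### 5.2 Shears by the absolute value: reduction from Partition

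**Proposition 5.2.** *Partition on $n$ numbers reduces in polynomial time to the gap problem for abs-programs of length $4n+6$ whose affine instructions are all invertible.*

Call a vector $a$ of $n$ positive integers *spaced* if $a_k\ge2+\sum_{j>k}a_j$ for every $k$. Let $E_a$ be the echo gadget with
$$h_k(u)=|u|-a_k,\qquad g(u)=\max(0,1-|u|)=\tfrac12|u+1|+\tfrac12|u-1|-|u|.$$
It is an abs-program of length $2n+3$. Define
$$f_a(x)=\sum_{t\in\{\pm1\}^n}t_n\,g(x-t\cdot a).$$
The $2^n$ centres $t\cdot a$ are at mutual distance at least 4. So the summands have disjoint supports, $|f_a|\le1$, and $f_a$ is 1-Lipschitz.

**Claim 5.3 (Signed bumps).** *For every real $x$, hypothesis (c) of Lemma 5.1 holds for $E_a$, and $D=f_a(x)$.*

*Proof.* Suppose first that $x=t\cdot a+r$ with $|r|<1$, and put $t_0=1$. Since $a$ is spaced, $r+\sum_{j\ge k}t_ja_j$ has sign $t_k$ and absolute value greater than 1, for $1\le k\le n$. Induction therefore gives
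$$z_k=t_k\Big(r+\sum_{j>k}t_ja_j\Big)\qquad(0\le k\le n),$$
and $h_k$ is affine on $I_{k-1}$ with slope $t_{k-1}t_k$. These slopes have product $t_n$, and $z_n=t_nr$. Hence $D=t_ng(r)=f_a(x)$.

Suppose now that $x$ is at distance at least 1 from every centre. Unwinding $z_{k-1}=\pm(z_k+a_k)$ shows that $x=t\cdot a\pm z_n$ for some $t$. Thus $|z_n|\ge1$, so $g(z_n)=0$ and $D=0=f_a(x)$. ∎

*Proof of Proposition 5.2.* Put
$$a_k=4P\,2^{n-k},\qquad b_k=a_k+2p_k,\qquad X=1+\sum_kb_k.$$
Since $a_k-\sum_{j>k}a_j=4P$, both $a$ and $b$ are spaced. The program replaces $x$ by $\xi=X(2x-1)$, applies $E_a$ and then $E_b$, and replaces $y$ by $6-4y$.

Both gadgets use $\delta=1/12$ and $K=2X+2$. Each starts with its first register in $[-X-1,X+1]$ and its second in $[-2,2]$, so hypotheses (a) and (b) hold. By Lemma 5.1, Claim 5.3 and the Lipschitz bound on $f_b$, the value of $y$ before the last instruction satisfies
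$$|y-f_a(\xi)-f_b(\xi)|\le3\delta=\tfrac14 .$$
At $x=0$ we have $f_a(\xi)=f_b(\xi)=0$, so the output is at least 5.

*Completeness.* Suppose $t\cdot p=0$. Negating $t$ if necessary, assume $t_n=1$. At $\xi=t\cdot a=t\cdot b\in[-X,X]$, both $f_a$ and $f_b$ equal 1. The output is then at most $-1$.

*Soundness.* Suppose there is no solution. Then $|t\cdot a-t\cdot b|=2|t\cdot p|\ge2$ for every $t$. For $t\ne t'$ we have $|t\cdot a-t'\cdot b|\ge8P-2P\ge2$. So $f_a$ and $f_b$ are never both non-zero, and $f_a+f_b\le1$. The output is at least 1 on all of $[0,1]$. ∎

### 5.3 Shears by the square: reduction from Max-Cut

Repeated squaring can produce doubly exponential values, which Lemma 3.2 cannot afford. We therefore use Chebyshev chains, whose orbits stay bounded.

**Lemma 5.4 (Adding a sine).** *Let $\omega,B\ge1$ be integers, and let $\beta\in[-B,B]$ and $\delta\in(0,1]$ be rationals, all in binary. In polynomial time we can construct a square-program that maps every $(x,y)\in[-2,2]\times[-B,B]$ to within $\delta$ of $(x,\,y+\beta\sin\omega x)$, together with a bound on all its register values on this box.*

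*Proof.* Let $N=2^n$ be the least power of two with $N\ge24B\omega^3/\delta$. Take the echo gadget with
$$h_1(u)=2(\omega u/N)^2-1,\qquad h_k(u)=2u^2-1\quad(2\le k\le n),\qquad g\equiv-\beta/\omega.$$
Put $s=\omega x/N$, so that $|s|\le1/2$. Then $z_k=\cos(2^k\arccos s)$ for $k\ge1$, and the hypotheses of Lemma 5.1 hold with $K=\max(8,B)$.

Since $4$ divides $N$, we have $z_n=\cos(N\arcsin s)$. Differentiating in $x$ gives
$$D=\beta\,\frac{\sin(N\arcsin s)}{\sqrt{1-s^2}}.$$
For $|s|\le1/2$ we have $0\le(1-s^2)^{-1/2}-1\le s^2$, and hence $|\arcsin s-s|\le|s|^3$. Therefore
$$|D-\beta\sin\omega x|\le B(s^2+N|s|^3)\le12B\omega^3/N^2\le\delta/2 .$$
Apply Lemma 5.1 with accuracy $\delta/2$. Each factor of the gadget starts from a state of norm at most $K+1$. It consists of a bounded number of instructions with coefficients of polynomial bit-size. This gives the register bound. ∎

**Proposition 5.5.** *If $\sigma$ is curved, then Max-Cut reduces in polynomial time to $\mathrm{Gap}_\sigma(2)$.*

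*Proof.* Let the graph have vertices $1,\dots,n$, have $m\ge1$ edges, and have maximum cut size $\mu$. Let $k\ge1$ be the threshold.

*Encoding.* The polynomial
$$\Phi(s_0,\dots,s_n)=s_0\sum_{ij\text{ edge}}\frac{1-s_is_j}{2}$$
is affine in each variable. Its maximum on $[-1,1]^{n+1}$ is thus attained at a vertex and equals $\mu$. Put $M=64m$, $\omega_i=M^{i+1}$, and
$$T(x)=\Phi(\sin\omega_0x,\dots,\sin\omega_nx).$$
Then $T(0)=0$. We claim that
$$\mu-\tfrac14\le\max_{[0,1]}T\le\mu.\tag{3}$$

The upper bound is clear. For the lower bound, let $t\in\{\pm1\}^{n+1}$ maximise $\Phi$. Choose $\xi_0,\dots,\xi_n\in[0,2\pi)$ in turn so that
$$\omega_i\sum_{j\le i}\xi_j/\omega_j\equiv t_i\pi/2\pmod{2\pi}.$$
Put $x=\sum_j\xi_j/\omega_j$. Then $0\le x\le2\pi/(M-1)\le1$, and $|\sin\omega_ix-t_i|\le2\pi/(M-1)$ for every $i$. On the cube, the absolute values of the partial derivatives of $\Phi$ sum to at most $2m$. Hence $T(x)\ge\mu-4\pi m/(M-1)\ge\mu-\frac14$.

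*The program.* The identity
$$4\sin a\sin b\sin c=\sin(a+b-c)+\sin(a-b+c)+\sin(-a+b+c)-\sin(a+b+c)$$
writes $T(x)=\sum_{j=1}^J\beta_j\sin\nu_jx$, with $J=4m+1$ and $\sum_j|\beta_j|=m$. After absorbing signs into the $\beta_j$, the frequencies $\nu_j$ are positive integers at most $\Omega=3M^{n+1}$.

Concatenate the $J$ corresponding programs of Lemma 5.4, with
$$B=m+1,\qquad \delta=\frac1{8J(1+m\Omega)}.$$
By induction, after $j$ of them the first register is within $j\delta$ of $x$. The second differs from the $j$-th partial sum of $T(x)$ by at most
$$\sum_{i\le j}\big(\delta+|\beta_i|\,\Omega J\delta\big)\le J\delta(1+m\Omega)=\tfrac18 .$$
In particular the state stays in the box required by Lemma 5.4. Finally, output $16(k-\frac12-y)$.

*Correctness.* If $\mu\ge k$, then by (3) the output is at most $-2$ somewhere on $[0,1]$. If $\mu\le k-1$, it is at least 6 on all of $[0,1]$. At $x=0$ it is always at least 6. Compile the program by Lemma 3.2 with error at most 1, using the register bounds from Lemma 5.4. ∎

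### 5.4 The main theorem and its consequences

**Theorem 5.6.** *Let $\sigma$ be either curved, or piecewise affine and not affine.*

1. *If $\sigma$ is not a staircase, then $\mathrm{Gap}_\sigma(2)$ and $\mathrm{Ver}_\sigma(2)$ are NP-hard.*
2. *If $\sigma$ is a staircase, then $\mathrm{Gap}_\sigma(3)$ and $\mathrm{Ver}_\sigma(3)$ are NP-hard. This holds even when two neurons of each layer stay in one piece of $\sigma$ for all inputs in $[0,1]$.*

*For piecewise-affine $\sigma$, these problems $\mathrm{Ver}_\sigma$ are NP-complete, and the reductions map Partition instances with $n$ numbers to networks of depth $O(n)$.*

*Proof.* The curved case is Proposition 5.5. The non-monotone piecewise-affine case is Theorem 4.1.

Let $\sigma$ be piecewise affine, monotone and not affine. If it is not a staircase, it has two consecutive sloped pieces, whose slopes have the same sign. Proposition 5.2 and Lemma 3.1(3) then give (1). If it is a staircase, Proposition 5.2 and Lemma 3.1(2) give (2).

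For membership in NP, guess a piece of $\sigma$ for every neuron. All neuron arguments then become affine functions of $x$ with coefficients of polynomial bit-size. It remains to check that some $x\in[0,1]$ puts every argument in its guessed closed piece and makes the output zero. This is a linear system in one variable. ∎

In particular, for these activations and widths it is NP-hard to approximate $\min_{[0,1]}\mathcal N$ within any additive constant, since the output can be rescaled. It is also coNP-hard to decide whether $\mathcal N\ge\frac12$ throughout $[0,1]$.

**Corollary 5.7 (Dependence on depth).** *For piecewise-affine $\sigma$ and the width given by Theorem 5.6, verification of networks of depth $L$ and bit-size $N$ can be done in time $2^{O(L)}N^{O(1)}$. Under the Exponential Time Hypothesis it cannot be done in time $2^{o(L)}N^{O(1)}$.*

*Proof.* For the upper bound, enumerate the guesses in the preceding proof. By [8], the hypothesis excludes time $2^{o(n+m)}$ for 3-Sat with $n$ variables and $m$ clauses. The textbook reduction through Subset Sum turns such a formula into a Partition instance with $O(n+m)$ numbers. Theorem 5.6 turns this instance into a network of depth $O(n+m)$ and polynomial size. ∎

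**Corollary 5.8 (Invertible networks).** *Fix a rational leak in $(0,1)$. Verification of leaky-ReLU networks of width 2 is NP-complete even when every $2\times2$ weight matrix is invertible, so that the maps between hidden layers are homeomorphisms of the plane.*

*Proof.* All planar affine maps used in Proposition 5.2 and Lemma 3.1(3) are invertible. ∎

Since $|t|=2\,\mathrm{ReLU}(t)-t$, Proposition 5.2 also gives hardness for planar additive coupling flows [5] with one ReLU per coupling layer and invertible affine maps between the layers.

### 5.5 Below the threshold: tractable widths

**Proposition 5.9 (Width one).** *For piecewise-affine $\sigma$, the problems $\mathrm{Ver}_\sigma(1)$ and $\mathrm{Gap}_\sigma(1)$ are solvable in polynomial time. So is $\mathrm{Gap}_\sigma(1)$ whenever $\sigma$ is Lipschitz and its extrema on a rational interval can be computed within $2^{-k}$ in time polynomial in $k$ and the size of the interval.*

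*Proof.* The image of $[0,1]$ after each layer is an interval, and we propagate its endpoints. In the piecewise-affine case each endpoint is the image of $0$, $1$ or a breakpoint under consecutive layers, so it has polynomial bit-size.

In the second case the product of the Lipschitz constants of any consecutive layers is at most exponential in the size of the network. Polynomially many bits of precision therefore give the minimum within $1/2$. ∎

The second case covers tanh, the sigmoid, softplus and ELU, which are monotone. It also covers GELU and SiLU, which have a single turning point that can be located by bisection.

The last result shows that staircases cannot simply be added to Theorem 5.6(1).

**Proposition 5.10 (Clamps at width two).** *If $\sigma$ is a clamp, the interval $\mathcal N([0,1])$ can be computed exactly in polynomial time for $\sigma$-networks of width 2.*

*Proof.* After affine changes of argument and value, $\sigma$ is the projection onto $J=[0,\infty)$ or $J=[0,1]$. A layer is then $\pi\circ A$, where $A$ is affine and $\pi$ is the coordinatewise projection onto $J^2$. Start from $Z_0=[0,1]\times\{0\}$, and let $Z_j$ be its image after $j$ layers. Each $Z_j$ is connected. We maintain a list of closed segments, possibly points, whose union is $Z_j$.

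*Update.* For each listed segment $e$, cut $A(e)$ where it crosses the at most four lines bounding $J^2$. The map $\pi$ is affine on each part. The set $A(e)\cap J^2$ is empty or a single segment fixed by $\pi$, and we *keep* it if it meets the interior of $J^2$. Every other part is mapped by $\pi$ to a segment in a side of $J^2$. On each side, *merge* these segments until they are disjoint.

*Number of segments.* By induction, $Z_j$ lies in a union of at most $4j+1$ lines, and so does $A(Z_j)$. A line through the interior of $J^2$ meets a given side at most once. So the kept segments touch that side in at most $4j+1$ points.

Consider a merged segment that contains none of these points and no vertex of $J^2$. It is disjoint from every other listed segment, so by connectedness it is all of $Z_{j+1}$. Hence each side carries at most $4j+3$ merged segments. Each old segment gives at most one kept segment, so the list always has $O(L^2)$ members.

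*Bit-size.* Every non-degenerate listed segment lies on the image of the input line, or of a bounding line, under a product of consecutive maps $A$. Cut points are intersections of such lines with bounding lines, and so have polynomial bit-size. Merging creates no new endpoints. Every endpoint is therefore the image of a cut point, or of an endpoint of $Z_0$, under consecutive layers, and has polynomial bit-size too.

The extrema of $\mathcal N$ are found by applying the output map to the endpoints in the final list. ∎

## 6 Summary and open problems

Verification on $[0,1]$ is NP-hard at width 2 for all curved activations and all non-affine piecewise-affine activations except staircases. For staircases it is NP-complete at width 3. Assuming P ≠ NP, this determines the exact threshold for every piecewise-affine activation other than a staircase with at least two sloped pieces. For the gap problem it also determines the threshold for the usual smooth activations.

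Three questions remain.

1. For staircases with several sloped pieces, such as soft thresholding, the threshold is 2 or 3, and we do not determine which.
2. Our weights have polynomial bit-size but exponential magnitude. Does hardness at width 2 persist for each of these activations with weights from a fixed finite set?
3. For curved activations our reduction has polynomial depth. Can the depth be made linear, as in Corollary 5.7?

## References

1. H. Bazille, O. Bournez, W. Gomaa, A. Pouly. On the complexity of bounded time and precision reachability for piecewise affine systems. arXiv:1601.05353.
2. C. H. Bennett. Logical reversibility of computation. *IBM J. Res. Dev.* 17, 1973.
3. O. Bournez, J. Cohen, L. Cohen, A. Wurm. Fractal gadgets for neural networks: the complexity of the narrow regime. arXiv:2610.06092.
4. O. Bournez, J. Cohen, A. Wurm. Iterated narrow networks: Turing completeness at width 4 on convex input spaces and the complexity of verification. arXiv:2611.02840.
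5. L. Dinh, D. Krueger, Y. Bengio. NICE: non-linear independent components estimation. arXiv:1410.8516.
6. B. Hanin, M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278.
7. G. Hwang. Minimum width for deep, narrow MLP: a diffeomorphism approach. arXiv:2308.15873.
8. R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63, 2001.
9. M. R. Garey, D. S. Johnson. *Computers and Intractability.* Freeman, 1979.
10. G. Katz, C. Barrett, D. Dill, K. Julian, M. Kochenderfer. Reluplex: an efficient SMT solver for verifying deep neural networks. *CAV*, 2017.
11. P. Kidger, T. Lyons. Universal approximation with deep narrow networks. arXiv:1905.08539.
12. L. Li, Y. Duan, G. Ji, Y. Cai. Minimum width of leaky-ReLU neural networks for uniform universal approximation. arXiv:2305.18460.
13. V. López-Pastor, F. Marquardt. Self-learning machines based on Hamiltonian echo backpropagation. *Phys. Rev. X* 13, 2023.
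14. D. A. Plaisted. New NP-hard and NP-complete polynomial and integer divisibility problems. *Theoret. Comput. Sci.* 31, 1984.
15. M. Sälzer, M. Lange. Reachability is NP-complete even for the simplest neural networks. arXiv:2108.13179.
16. M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.
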